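\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\epsilon}

\title{\textbf{Optimal learning rates for quantile regression\\ in misspecified additive models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Additive estimators learn at a one-dimensional rate if the additive model is valid. This paper determines how fast the best additive predictor can be learned if the model is not valid. No assumption is made on that predictor. We assume that the conditional distribution has smoothness $\alpha$ and that the unknown input density has smoothness $\beta$. For the pinball loss we find the minimax excess risk, up to logarithmic factors, for all numbers of labelled and unlabelled observations. In high dimensions we also find its dependence on the size of the model error. For $\beta<\alpha$ the curse of dimensionality returns. The one-dimensional rate can be restored by unlabelled data alone, but the exponent of the required sample size grows linearly in the dimension. The optimal rates are attained by a method that learns its hypothesis space from the inputs, and the upper bounds hold for general convex Lipschitz continuous loss functions.
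\end{abstract}

\section{Introduction}

An additive model describes a function of $d$ variables by a sum of $d$ univariate functions. Its main theoretical justification goes back to Stone \cite{Stone}: if the summands have smoothness $\alpha$, the excess risk decays like $n^{-2\alpha/(2\alpha+1)}$ instead of $n^{-2\alpha/(2\alpha+d)}$. Results of this kind for quantile regression can be found in \cite{HL,LMP,Lv,ZRM,Zhan}. For support vector machines (SVMs) with additive kernels and Lipschitz continuous loss functions, consistency was shown in \cite{CH}, and Christmann and Zhou \cite{CZ} obtained learning rates whose exponents do not depend on $d$.

An additive model is rarely exactly true. For this reason, \cite{Stone,Huang,CZ} compare the estimator with the \emph{best} additive function. They then assume that this function is smooth. If the model is valid, this is an ordinary assumption on the regression or quantile function. Otherwise it is an assumption on the solution of a variational problem involving the whole distribution. Accordingly, the advantage of additive kernels is asserted in \cite{CZ} only under the proviso that the model is valid. The question of the present paper is what remains of the dimension reduction without this proviso, when assumptions are made only on the distribution that generates the data.

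We use the framework of \cite{CZ}. Let $\cX=[0,1]^d$ with $d\ge3$, and let $P$ be a distribution on $\cX\times\R$. The loss function $L(x,y,t)$ is measurable, and convex and $1$-Lipschitz in $t$. Our leading example is the pinball loss
\[
L(x,y,t)=\max\{(1-\tau)(t-y),\ \tau(y-t)\},\qquad 0<\tau<1 .
\]
The shifted risk $\cR_P(f)=\E[L(X,Y,f(X))-L(X,Y,0)]$ needs no moment condition on $Y$. We put
\[
\cF=\{f_1(x_1)+\dots+f_d(x_d): f_j\in L_1[0,1]\},\qquad
\cE_P(f)=\cR_P(f)-\inf_{g\in\cF}\cR_P(g).
\]
Of $N$ independent pairs $(x_i,y_i)$ drawn from $P$, we observe all inputs and the first $n\le N$ outputs. The case $N=n$ is the usual supervised problem.

The next example shows that smoothness of the conditional distribution says nothing about smoothness of the best additive function.

\begin{example}\label{ex1}
Let $\tau=\frac12$ and $v(x)=\cos(2\pi x_2)\cos(2\pi x_3)$. Let $Y-v(X)/10$ be uniform on $[-1,1]$ and independent of $X$. Let $X$ have the density $1+r(x_1)v(x)$, where $r$ is any measurable function with $|r|\le\frac12$ and $\int r=0$. Then $r(x_1)/40$ minimizes $\cR_P$ over $\cF$. Thus the best additive function can be an arbitrarily rough function of a variable on which the conditional distribution does not depend.
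\end{example}

The rough part of the target comes from the input density. If that density has smoothness $\beta$, one might therefore expect the dimension-free rate $n^{-2\alpha/(2\alpha+1)}+N^{-2\beta/(2\beta+1)}$. We show that this is correct in low dimensions and, for $\beta<\alpha$, wrong in high dimensions, and we determine the true rate. For instance, let $\alpha=2$ and $\beta=1$. Up to logarithmic factors, the one-dimensional rate $n^{-4/5}$ is attainable if and only if $N$ is at least of order
\begin{equation}\label{teaser}
n^{6/5}\quad(d\le14),\qquad n^{(d+10)/20}\quad(14\le d\le30),\qquad n^{d/15}\quad(d\ge30).
\end{equation}
In the supervised problem and in high dimensions, we determine how large a model error the one-dimensional rate tolerates. Finally, if the input density is only bounded above and below, then no method, additive or not, approaches the best additive risk faster than at the fully nonparametric rate.

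Section \ref{main} states the main results. In Section \ref{comp} they are compared with earlier work. All proofs are collected in Section \ref{proofs}.

\section{Main results on learning rates}\label{main}

Norms $\|\cdot\|_p$ refer to Lebesgue measure. The H\"older space $C^\alpha$ consists of the functions whose derivatives up to order $\lceil\alpha\rceil-1$ are bounded and H\"older continuous with exponent $\alpha+1-\lceil\alpha\rceil$. For a function $g$ on $\cX$, let $g_{[j]}(x_j)$ be its integral over all variables except $x_j$. Then
\[
\Pi g=g_{[1]}+\dots+g_{[d]}-(d-1)\int g
\]
is the orthogonal projection of $L_2(\cX)$ onto the additive functions. We fix $\alpha,\beta>0$ and $\Lambda\ge2$. The letters $c,C$ denote positive constants that depend only on $\alpha,\beta,d,\Lambda,\tau$ and may change from line to line.

\subsection{The best additive approximation}

Let $L'$ be the right derivative of $L$ in $t$, and put
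\[
G(x,t)=\E[L'(X,Y,t)\mid X=x].
\]
For the pinball loss, $G(x,\cdot)+\tau$ is the conditional distribution function and $\partial_tG$ is the conditional density.

\begin{assumption}\label{A1}
The input has a density $q$ with $q\ge\Lambda^{-1}$ and $\|q\|_{C^\beta}\le\Lambda$.
\end{assumption}

\begin{assumption}\label{A2}
For all $t\in\R$ and $0\le l\le\lceil\alpha\rceil+1$ we have $\|\partial_t^lG(\cdot,t)\|_{C^\alpha}\le\Lambda$ and $\partial_tG(\cdot,t)\ge\Lambda^{-1}e^{-\Lambda t^2}$. For each $x$, the function $G(x,\cdot)$ has a zero $u(x)\in[-1,1]$.
\end{assumption}

The function $u$ minimizes the risk among all measurable functions. For the pinball loss it is the conditional $\tau$-quantile. After a rescaling of $Y$, Assumption \ref{A2} then covers location-scale models with location and positive scale in $C^\alpha$ and with Gaussian, logistic or Student errors. The last assumption measures the model error by a number $\Delta\in[0,1]$.

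\begin{assumption}\label{A3}
$\inf_{f\in\cF}\|u-f\|_\infty\le\Delta$.
\end{assumption}

For $\Delta=0$ the additive model is valid, and for $\Delta=1$ Assumption \ref{A3} is void. Let $\cP(\Delta)$ be the set of distributions satisfying Assumptions \ref{A1} to \ref{A3}. Existence and boundedness of the target need not be assumed.

\begin{theorem}\label{T1}
There is a constant $B$ such that, for every $P\in\cP(\Delta)$, the risk has a minimizer $f^*$ over $\cF$ with
\begin{equation}\label{normal}
\|f^*\|_\infty\le B,\qquad \Pi\big(q\,G(\cdot,f^*)\big)=0,\qquad \|f^*-u\|_\infty\le C\Delta .
\end{equation}
Moreover, if $[f]$ denotes $f$ clipped to $[-B,B]$, then
\begin{equation}\label{calib}
c\,\|[f]-f^*\|_2^2\le\cE_P(f)\le C\,\|f-f^*\|_2^2\qquad\forall f\in\cF .
\end{equation}
\end{theorem}

\subsection{Learning rates for quantile regression}

In this subsection $L$ is the pinball loss, and $\Lambda$ exceeds a constant depending only on $\tau$ and $\alpha$.

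\begin{definition}
The minimax excess risk is
\[
\cM_{n,N}(\Delta)=\inf_{\hat f}\ \sup_{P\in\cP(\Delta)}\E\,\cE_P(\hat f),
\]
where $\hat f$ ranges over all, possibly randomized, estimators with values in $\cF$.
\end{definition}

To describe its order, put
\[
d_*=4\alpha+\frac{2\alpha}{\beta},\qquad w=2\beta-\frac{2\alpha(4\beta+1)}{d},\qquad \delta=\min\{\Delta,N^{-\alpha/d}\},
\]
and note that $w>0$ if $d\ge d_*$. Define
\begin{align*}
\Psi_0&=n^{-\frac{2\alpha}{2\alpha+1}},\qquad\qquad \Psi_1=\Delta^2N^{-\frac{2\beta}{2\beta+1}},\\
\Psi_2&=\min\Big\{\big(\delta^2n^{-2\beta}\big)^{\frac1{2\beta+1}},\ \big(N^{4\alpha/d}n^{w}\big)^{-\frac1{w+1}}\Big\}&&\text{if } d\ge d_*,\\
\Psi_3&=\big(\delta^{2-1/\alpha}\,n^{-2\beta-1}\big)^{\frac1{2\beta+2}}&&\text{if }\alpha>\tfrac12 .
\end{align*}
We set $\Psi_2=0$ if $d<d_*$, $\Psi_3=0$ if $\alpha\le\frac12$, and $\Psi=\max\{\Psi_0,\Psi_1,\Psi_2,\Psi_3\}$. The following theorem is the main result of the paper.

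\begin{theorem}\label{T2}
Suppose that $\Delta=1$, or that $d\ge d_*$ and $\Delta\in[0,1]$ is arbitrary. Then, for all $N\ge n\ge C$,
\[
c\,\Psi\ \le\ \cM_{n,N}(\Delta)\ \le\ C(\log n)^{C}\,\Psi .
\]
\end{theorem}

The term $\Psi_0$ is the rate in a valid additive model, and $\Psi_1$ is the effect seen in Example \ref{ex1}. The terms $\Psi_2$ and $\Psi_3$ have a different origin. On each small cube in $\cX$, the non-additive part of $u$ may be correlated with the fluctuations of $q$. Most cubes contain no observation, yet these correlations add up to a substantial additive function. Since the number of cubes matters, both terms depend on $d$.

We single out two cases. The first is the supervised problem.

\begin{corollary}\label{C1}
Let $d\ge d_*$. Up to logarithmic factors, $\cM_{n,n}(\Delta)$ is of order
\[
n^{-\frac{2\alpha}{2\alpha+1}}+\Big(\Delta^2+\min\{\Delta,n^{-\alpha/d}\}^{\frac2{2\beta+1}}\Big)\,n^{-\frac{2\beta}{2\beta+1}} .
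\]
If moreover $\beta<\alpha$ and $d>\alpha(2\alpha+1)/(\alpha-\beta)$, then the one-dimensional rate is attainable, up to logarithmic factors, under the model error $\Delta=n^{-s}$ if and only if $s\ge(\alpha-\beta)/(2\alpha+1)$.
\end{corollary}

The second case allows an arbitrary model error.

\begin{corollary}\label{C2}
Let $\beta<\alpha$, $D=d(1-\beta/\alpha)$, and $N=\lceil n^\nu\rceil$ with $\nu\ge1$. Then $\cM_{n,N}(1)$ is of order $n^{-2\alpha/(2\alpha+1)}$, up to logarithmic factors, if and only if
\[
(2\alpha+1)\,\nu\ \ge\ \max\Big\{2\alpha+\frac\alpha\beta,\ \ \min\Big\{D,\frac{D+4\beta+1}{2}\Big\},\ \ d\,\frac{2\alpha-2\beta-1}{2\alpha-1}\Big\},
\]
where the last entry is omitted if $\alpha\le\beta+\frac12$.
\end{corollary}

Without smoothness of $q$, neither unlabelled data nor non-additive estimators avoid the curse of dimensionality. Put $p_0=\min\{\tau,1-\tau\}/4$.

\begin{theorem}\label{T3}
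Let $\cP$ be one of the following two classes:
\begin{enumerate}
\item[(a)] the distributions with $\frac12\le q\le2$ that satisfy Assumption \ref{A2};
\item[(b)] the distributions with $q\equiv1$, with a conditional $\tau$-quantile $u$ satisfying $\|u\|_{C^\alpha}\le1$, and with conditional densities between $p_0/2$ and $2p_0$ on $[-3,3]$.
\end{enumerate}
Then, for all $N\ge n$ and every estimator $\hat f$ with values in $L_1(\cX)$,
\[
\sup_{P\in\cP}\E\,\cE_P(\hat f)\ge c\,n^{-\frac{2\alpha}{2\alpha+d}} .
\]
\end{theorem}

\subsection{General learning rates}

The upper bound does not use the form of the pinball loss.

\begin{theorem}\label{T4}
Let $L$ be any convex and $1$-Lipschitz loss function, and suppose that $\Delta=1$ or $d\ge d_*$. For all $N\ge n\ge C$ there is an estimator $\hat f$ with values in $\cF$ such that
\[
\sup_{P\in\cP(\Delta)}\E\,\cE_P(\hat f)\le C(\log n)^{C}\,\Psi .
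\]
\end{theorem}

The estimator solves the equation in (\ref{normal}) by gradient descent. A Fourier expansion in $t$ reduces each gradient to integrals that are linear in $q$ and in a smooth function $\rho$. These integrals are only as smooth as $q$, so a fixed space that approximates them well is too large to be fitted from $n$ labels. We split $\rho$ into scales. For each scale, a small subspace that nearly contains its contribution is learned from pairs of inputs falling into the same cube. This is possible even when the number of cubes far exceeds $N$, so that $q$ itself cannot be estimated at that scale.

\section{Comparison of learning rates}\label{comp}

We first relate the results to the literature and then illustrate them numerically.

\begin{remark}
The rates in \cite{Stone,Huang,HL,LMP,Lv,ZRM,Zhan,CZ} presuppose a smooth additive target. Theorem \ref{T2} recovers the one-dimensional rate for $\Delta=0$. It also shows that this rate survives an arbitrary model error if $\beta\ge\alpha$. For $\beta<\alpha$ and $\Delta=1$, no supervised additive method is uniformly better than $n^{-2\beta/(2\beta+1)}$. This includes SVMs with any additive kernel and any tuning.

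The distributions in Theorem \ref{T3}(b) have uniform inputs and a $\tau$-quantile of $\infty$-average type $2$, which is the strongest form of the noise condition used in \cite{CZ}; see also \cite{SC}. So the assumption on the minimizer in \cite{CZ} cannot be replaced by smoothness of the quantile function. Without it, the exponent is at best that of fully nonparametric quantile regression \cite{ES}. Least squares regression with uniform inputs has no such effect, because its target is $\Pi u$.
\end{remark}

\begin{remark}
It is well known that the target of a misspecified model depends on the input distribution; see \cite{Buja}, and \cite{ACF} for quantile regression. For misspecified linear models of fixed dimension, unlabelled data reduce the asymptotic variance \cite{CC,Azriel}. Here they change the exponent. Regularity of the design also enters the bounds of \cite{Wahl} for a single component, and the minimax rates of \cite{FGL}, where smoothness is imposed on density-weighted components. Both papers treat valid additive models. Assuming one class for the truth while competing with another is studied abstractly in \cite{HP}. We know of no earlier result containing the terms $\Psi_2$ and $\Psi_3$.
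\end{remark}

\begin{remark}
Several ingredients of the proofs have predecessors. Multiscale second-order estimators of bilinear functionals were developed in \cite{RLTV}. Lower bounds by mixtures of random bumps go back to work such as \cite{BM,RTLV}. Singular functions of conditional expectation operators were used for additive fitting in \cite{BF}. That the singular subspace on the short side of a very unbalanced matrix can be found from off-diagonal products is known from \cite{FP,CLCPC}.
\end{remark}

\begin{example}
Let $\alpha=2$ and $\beta=1$, so that $d_*=12$. Corollary \ref{C2} gives (\ref{teaser}), and Table \ref{tab} lists further exponents. For $N=n$ and $d\ge12$, Corollary \ref{C1} shows that the rate $n^{-4/5}$ tolerates a model error of order $n^{-1/5}$ and no polynomially larger one. By comparison, the separation rate for testing additivity in Gaussian white noise is $n^{-4/(8+d)}$ \cite{ADS}, which is much larger when $d$ is large.
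\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{rrrrrr}
\hline\hline
 & $N=n$ & $N=n^{1.2}$ & $N=n^2$ & $N=n^4$ & $N=n^6$\\
\hline
$d=10$ & 0.667 & 0.800 & 0.800 & 0.800 & 0.800\\
$d=20$ & 0.667 & 0.747 & 0.800 & 0.800 & 0.800\\
$d=50$ & 0.667 & 0.699 & 0.738 & 0.800 & 0.800\\
$d=100$ & 0.667 & 0.683 & 0.700 & 0.757 & 0.795\\
$d\to\infty$ & 0.667 & 0.667 & 0.667 & 0.667 & 0.667\\
\hline\hline
\end{tabular}
\caption{\label{tab}The exponent $e$ in $\Psi=n^{-e}$ for $\alpha=2$, $\beta=1$ and $\Delta=1$. In a valid additive model every entry would be $0.8$.}
\end{table}

In summary, the dimension reduction achieved by an additive model is stable under misspecification if the input density is as smooth as the conditional distribution. Otherwise it is lost, and unlabelled data restore it at a cost exponential in $d$. Some questions remain open. We do not determine the logarithmic factors, the dependence of the constants on $d$, or the rate for small $\Delta$ when $d<d_*$. The estimator uses $\alpha,\beta,\Lambda$ and $\Delta$.

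\section{Proofs}\label{proofs}

We treat in turn the best additive approximation, the two parts of the estimator, and the least favourable distributions. The last subsection assembles the main results.

\subsection{Proofs of Example \ref{ex1} and Theorem \ref{T1}}

\begin{proof}[Proof of Example \ref{ex1}]
Here $u=v/10$ and $G(x,t)=(t-u(x))/2$ for $|t-u(x)|\le1$. Let $f=r(x_1)/40$. Both $qf$ and $qu$ have first marginal $r/40$, and all their other marginals vanish. Hence $\Pi(qG(\cdot,f))=0$, and $f$ is a minimizer by convexity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
We have $\cR_P(f)=\int q(x)\int_0^{f(x)}G(x,t)\,dt\,dx$, with $|G|\le1$ and $\pm G(x,\pm t)\ge c$ for $t\ge2$. Hence $\cR_P(f)\le0$ implies $\|f\|_1\le C$. Take such an $f\in\cF$ and write $f=f_{[j]}+g$. Then $g$ does not depend on $x_j$, and $\|g\|_1\le C$. By Markov's inequality there is a constant $t_0$ such that
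\[
\pm\big(q\,G(\cdot,\pm t+g)\big)_{[j]}>0\qquad\text{for } t\ge t_0 .
\]
So clipping $f_{[j]}$ to $[-t_0,t_0]$ does not increase the risk. Doing this successively for $j=1,\dots,d$ gives an additive function with $L_1$-norm at most $C$ and oscillation at most $2dt_0$. It is bounded by $B=C+2dt_0$. The infimum over $\cF$ is therefore an infimum over a closed, bounded and convex subset of $L_2$, and it is attained at some $f^*$. The equation in (\ref{normal}) is the first-order condition. It yields
\[
\cE_P(f)=\int q(x)\int_{f^*(x)}^{f(x)}\big(G(x,t)-G(x,f^*(x))\big)\,dt\,dx,\qquad f\in\cF,
\]
and (\ref{calib}) follows from the bounds on $\partial_tG$.

Finally, $\|u-\Pi u\|_\infty\le2d\Delta$. Write $qG(\cdot,f^*)=a(f^*-u)$ with $c\le a\le C$, and let $e=f^*-\Pi u$. Then $\Pi(ae)=\Pi(a(u-\Pi u))$. Testing with $e$ gives $\|e\|_2\le C\Delta$. The $j$-th marginal of the same equation is
\[
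a_{[j]}e_{[j]}=\big(a(u-\Pi u)\big)_{[j]}-\big(a(e-e_{[j]})\big)_{[j]} .
\]
Since $e-e_{[j]}$ does not depend on $x_j$, we get $\|e_{[j]}\|_\infty\le C\Delta$ for all $j$. Thus $\|e\|_\infty\le C\Delta$.
\end{proof}

\subsection{Notation and a preliminary estimator}

For $\eps>0$ put $m=n\eps^2$ and $H_1=(\eps m^\beta)^{-d/\alpha}$. Let $\Psi_2'$ and $\Psi_2''$ be the two entries of the minimum defining $\Psi_2$. Rearranging the definitions gives
\begin{align}
\Psi_0\le\eps^2&\iff \eps^{-1/\alpha}\le m,\label{E0}\\
\Psi_1\le\eps^2&\iff (\Delta/\eps)^{2+1/\beta}\le N,\label{E1}\\
\Psi_2'\le\eps^2&\iff \delta\le\eps m^\beta&&(d\ge d_*),\label{E2}\\
\Psi_2''\le\eps^2&\iff H_1m^{4\beta+1}\le N^2&&(d\ge d_*),\label{E2b}\\
\Psi_3\le\eps^2&\iff \delta^{2-1/\alpha}\le\eps^2m^{2\beta+1}&&(\alpha>\tfrac12),\label{E3}
\end{align}
and likewise with the inequalities reversed. From now on $\eps^2=\Psi$. Then $n^{-1/2}\le\eps\le n^{-c}$ and $m\ge1$. We write $\ell=\log n$ and $T=\lceil\ell^2\rceil$, and $A\lesssim A'$ means $A\le C\ell^CA'$.

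A \emph{batch} consists of a labelled sample and an independent unlabelled sample, whose sizes are Poisson with means $n'=n/\ell^5$ and $N'=N/\ell^5$. The estimator uses $O(\ell^4)$ independent batches. Except with probability $C/n$, they can be formed from the first $\lfloor n/2\rfloor$ pairs and the remaining inputs. If they cannot, we return $0$, which costs $C/n\le C\eps^2$. We may therefore assume that the batches are available.

Let $V_J$ be the space of piecewise polynomials of degree at most $\lceil\alpha\rceil$ on the partition of $\cX$ into $J^d$ equal cubes. Let $W_M$ be the space of piecewise polynomials of degree at most $\lceil\alpha\rceil+\lceil\beta\rceil$ on $M$ equal subintervals of $[0,1]$. Their reproducing kernels for the $L_2$ inner product are denoted by $k_J$ and $k^M$. They vanish unless both arguments lie in the same cell, and $|k_J|\le CJ^d$, $|k^M|\le CM$.

\begin{lemma}\label{pilot}
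From $T$ batches one can construct $f_0\in\cF$ with $\|f_0\|_{C^\alpha}\le C$ such that, with probability at least $1-1/n$, $\|f_0-u\|_\infty\le C(\Delta+\eps\ell^3)$.
\end{lemma}

\begin{proof}
Let $S$ be the space of additive functions with summands in $W_{M_0}$, where $M_0=\lceil n^{1/(2\alpha+1)}\rceil$. Let $\Pi_S$ be the orthogonal projection onto $S$ and $k_S$ its kernel. Note that $\Pi_S$ is bounded on $L_\infty$. By the implicit function theorem $\|u\|_{C^\alpha}\le C$, so $\|\Pi u\|_{C^\alpha}\le C_0$ for a constant $C_0$. Hence there is $u_S\in S$ with $\|u_S-u\|_\infty\le C(\Delta+\eps)$.

Let a bar denote clipping to $[-1,1]$. Starting from $v^0=0$, apply $T$ times, each time with a new batch, the update
\[
v\ \longmapsto\ v-\Lambda^{-2}\Big\{\frac1{n'}\sum_iL'(x_i,y_i,\bar v(x_i))\,k_S(x_i,\cdot)+\Pi_S(v-\bar v)\Big\}.
\]
The function $s\mapsto q(x)G(x,\bar s)+s-\bar s$ vanishes at $u(x)$ and has slope in $[c,\Lambda^2]$. Therefore $e^t=v^t-u_S$ satisfies
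\[
e^t=\Pi_S(\omega_te^{t-1})+z^t,\qquad 0\le\omega_t\le\gamma,
\]
with a constant $\gamma<1$. Here $z^t$ is the sum of $\Pi_S((1-\omega_t)(u-u_S))$ and the sampling error. We apply Bernstein's inequality to the $O(M_0)$ coefficients of the latter. With probability at least $1-1/n$, all $z^t$ are then bounded in the supremum norm by $z=C(\Delta+\eps\ell^3)$. On this event $\|e^t\|_2\le C\gamma^t+Cz$.

Let $\|e\|_\circ$ be the largest root mean square of a marginal $e_{[j]}$ over one of the $M_0$ intervals. On $S$ this norm is equivalent to $\|\cdot\|_\infty$. We have $|(\omega_te)_{[j]}|\le\gamma|e_{[j]}|+\|e\|_2$ for additive $e$. Also, $(\Pi_Sg)_{[j]}$ is the intervalwise orthogonal projection of $g_{[j]}$. Hence
\[
\|e^t\|_\circ\le\gamma\|e^{t-1}\|_\circ+\|e^{t-1}\|_2+z ,
\]
and so $\|e^T\|_\infty\le CT\gamma^T+Cz\le Cz$. Let $f_0$ minimize $\|f-v^T\|_\infty$, up to $\eps$, over $\{f\in\cF:\|f\|_{C^\alpha}\le C_0\}$. This set contains $\Pi u$, and the assertion follows.
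\end{proof}

\subsection{Estimating a marginal integral}

The next proposition is the core of the upper bound.

\begin{prop}\label{core}
Suppose that $\Delta=1$ or $d\ge d_*$. Let $Z(x,y)$ and $\zeta(x_2,\dots,x_d)$ be known measurable functions bounded by $1$. Suppose that $\rho(x)=\E[Z(X,Y)\mid X=x]$ satisfies $\|\rho\|_{C^\alpha}\le1$ and $\|\rho\|_\infty\le\max\{\Delta,\eps\}$. Define $Q:L_2(\cX)\to L_2[0,1]$ by $Qg=(q\zeta g)_{[1]}$. From $T+3$ batches one can construct $\hat b$ with $\E\|\hat b-Q\rho\|_2^2\lesssim\eps^2$.
\end{prop}

If $\Delta<2^\alpha\eps$, take $\hat b=0$. For the rest of this subsection let $\Delta\ge2^\alpha\eps$. A \emph{level} is a power of two $J$ with $\Delta^{-1/\alpha}\le J\le\eps^{-1/\alpha}$. There is at least one level, there are $O(\ell)$ of them, and $J\le m$ by (\ref{E0}). For each level put
\[
H=J^d,\qquad \theta=\eps J^\alpha\le1,\qquad \mu=\theta^{-1/\beta},\qquad \kappa=m\max\{1,N/H\}.
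\]
The part of $\rho$ at level $J$ has size $J^{-\alpha}$, so $Q$ is needed on $V_J$ only to accuracy $\theta$. The number $\kappa$ will be the dimension that we can afford.

\begin{lemma}\label{arith}
For every level, $J\kappa^{-2\beta-1}\le\theta^2$. If $\mu>\kappa$, then also $\mu\max\{H,N\}\le\theta^4N^2$.
\end{lemma}

\begin{proof}
The first claim reads $J^{1-2\alpha}\le\eps^2\kappa^{2\beta+1}$. For $\alpha\le\frac12$ it follows from $J^{1-2\alpha}\le\eps^{2-1/\alpha}\le\eps^2m$. Let $\alpha>\frac12$. If $H\ge N$, then $J^{-\alpha}\le\delta$ and (\ref{E3}) applies. If $H<N$, then $\delta=N^{-\alpha/d}$. Both sides of the claim are power functions of $J\in[1,N^{1/d}]$. It holds at the right endpoint by (\ref{E3}), and at the left endpoint because $\eps^2mN\ge1$. So it holds in between.

Now let $\mu>\kappa$. Then $\max\{H,N\}<H\mu/m$, and it suffices to prove
\begin{equation}\label{suff}
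H\mu^{4\beta+2}\le mN^2 .
\end{equation}
With $\xi=\beta d/\alpha$ we have $H=(\eps^{-1/\beta}/\mu)^\xi$ and $H_1=H(\mu/m)^\xi$. If $d\ge d_*$, then $\xi\ge4\beta+2$. Thus $H_1\ge H\mu/m>\max\{H,N\}\ge\delta^{-d/\alpha}$, so that the inequalities in (\ref{E2}) fail. Hence those in (\ref{E2b}) hold, and $mN^2\ge H_1m^{4\beta+2}\ge H\mu^{4\beta+2}$. If $d<d_*$, then $\xi<4\beta+2$ and $\Delta=1$. In this case (\ref{E1}) gives $H\mu^{4\beta+2}\le\eps^{-4-2/\beta}\le N^2$. This proves (\ref{suff}).
\end{proof}

We shall use the following inequality \cite[Thm.~I]{Tropp}. For independent centred random $p\times p$ matrices $S_i$,
\begin{equation}\label{tropp}
\E\Big\|\sum_iS_i\Big\|\le\sqrt{C_p\,\sigma^2}+C_p\big(\E\max_i\|S_i\|^2\big)^{1/2},
\end{equation}
where $\sigma^2=\max\{\|\sum_i\E S_iS_i^*\|,\|\sum_i\E S_i^*S_i\|\}$ and $C_p=4(1+2\lceil\log2p\rceil)$.

\begin{lemma}\label{subspace}
For every level one can construct, from the unlabelled parts of two batches, a subspace $U_J\subset L_2[0,1]$ whose orthogonal projection $P_J$ satisfies
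\[
\dim U_J\le C\min\{\kappa,\ m+\mu\},\qquad \E\big\|(I-P_J)\,Q|_{V_J}\big\|^2\lesssim\theta^2 .
\]
\end{lemma}

\begin{proof}
Let $K\ge J$ be any power of two. Replace $q$, on each of the $K$ intervals, by its Taylor polynomial in $x_1$. This changes $q$ by at most $CK^{-\beta}$ and turns $Q|_{V_J}$ into an operator $Q^K:V_J\to W_K$. Every $g\in V_J$ satisfies $(g^2)_{[1]}\le CJ\|g\|_2^2$. Also, an operator $A:V_J\to L_2[0,1]$ has the squared Hilbert--Schmidt norm $\int\sup_{\|g\|_2\le1}|Ag(x_1)|^2dx_1$. Consequently
\begin{equation}\label{HS}
\|Q|_{V_J}-Q^K\|\le CK^{-\beta},\qquad \|Q|_{V_J}-Q^K\|_{HS}^2\le CJK^{-2\beta},\qquad \|Q|_{V_J}\|_{HS}^2\le CJ .
\end{equation}
Now let $K$ and $M$ be the smallest powers of two with $K\ge\kappa$ and $M\ge\max\{m,\mu\}$. If $M\le K$, take $U_J=W_M$ and use the first bound in (\ref{HS}).

Suppose that $M>K$, so that $\mu>\kappa$ and $M\le2\mu$. Let $A$ be $Q|_{V_J}$ followed by the projection onto $W_M$. Then $\|Q|_{V_J}-A\|\le C\theta$. Put $r=\dim W_K+K$. By (\ref{HS}) and Lemma \ref{arith}, the $(r+1)$-th singular value of $A$ satisfies
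\begin{equation}\label{sing}
s_{r+1}(A)^2\le\|A-Q^K\|_{HS}^2/K\le CJK^{-2\beta-1}\le C\theta^2 .
\end{equation}

We estimate $AA^*$. Split each of the two unlabelled samples $(x_i)$, $(x'_{i'})$ at random into $\Gamma=\lceil N'/H\rceil$ numbered groups. These are independent Poisson samples of mean size $g=N'/\Gamma$, and $\frac12\min\{N',H\}\le g\le H$. Define the operator
\[
\hat S=\frac1{N'g}\sum_{(i,i')}\zeta(x_i)\,\zeta(x'_{i'})\,k_J(x_i,x'_{i'})\ k^M(x_{i,1},\cdot)\otimes k^M(x'_{i',1},\cdot)
\]
on $W_M$, where the sum is over pairs with the same group number. Then $\E\hat S=AA^*$. Only pairs in the same cube contribute. So $\hat S$ is a sum of $\Gamma H\le n^C$ independent terms $S_{a,\Box}$, one for each group number $a$ and cube $\Box$; here we used $N<H\mu$. Let $\nu,\nu'$ be the numbers of points of the two groups in $\Box$. They are independent Poisson variables with mean at most $\Lambda g/H\le\Lambda$. With $v=HM/(N'g)$ we have $\|S_{a,\Box}\|\le Cv\nu\nu'$ and, for $h\in W_M$,
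\[
\E\|S_{a,\Box}^*h\|_2^2\le\frac{CH^2M}{(N'g)^2}\ \E\nu'^2\ \E\Big[\nu\sum_{x_i\in\Box}h(x_{i,1})^2\Big]\le\frac{CHM}{N'^2}\int_\Box h(x_1)^2dx ,
\]
where the sum is over group $a$. Summing over $a$ and $\Box$ gives $Cv\|h\|_2^2$. By symmetry the same holds without the adjoint. Lemma \ref{arith} gives $v\lesssim\theta^4$, and the fourth moment of the largest count is $\lesssim1$. Thus (\ref{tropp}), applied to the centred terms, yields $\E\|\hat S-AA^*\|\lesssim\sqrt v+v\lesssim\theta^2$.

Let $U_J$ be spanned by the first $r$ left singular vectors of $\hat S$. By Weyl's inequality,
\[
\|(I-P_J)A\|^2\le\|(I-P_J)AA^*\|\le s_{r+1}(A)^2+2\|\hat S-AA^*\| .
\]
Together with (\ref{sing}) this proves the lemma.
\end{proof}

\begin{lemma}\label{coarse}
There is a constant $c_*>0$ such that, for every level with $H\le c_*N'$, one can construct $\hat\rho^J\in V_J$ from $T$ batches with
\[
\|\E\hat\rho^J-\rho\|_2\le CJ^{-\alpha},\qquad \mathrm{Var}\langle g,\hat\rho^J\rangle\le\frac{C\|g\|_2^2}{n'}\quad\forall g,\qquad \sup_x\E\hat\rho^J(x)^2\le C\Big(\Delta^2+\frac H{n'}\Big).
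\]
\end{lemma}

\begin{proof}
Write $(x_i,y_i)$ for the labelled and $x_i'$ for the unlabelled points of a batch. Starting from $v^0=0$, apply $T$ times the update
\[
v\ \longmapsto\ v+\Lambda^{-1}\Big\{\frac1{n'}\sum_iZ(x_i,y_i)\,k_J(x_i,\cdot)-\frac1{N'}\sum_iv(x_i')\,k_J(x_i',\cdot)\Big\},
\]
and let $\hat\rho^J=v^T$. Let $E$ be multiplication by $1-q/\Lambda$ followed by the projection onto $V_J$. It acts on each cube separately, with norm at most $1-\Lambda^{-2}$. We have $\E v^t=(I-E^t)\tilde\rho$, where $\tilde\rho$ is the $L_2(q)$-projection of $\rho$ onto $V_J$. This gives the first bound and, cube by cube, $\|\E v^t\|_\infty\le C\Delta$.

Let $\sigma^2<\infty$ be the supremum of $\mathrm{Var}\langle g,v^t\rangle$ over $t\le T$ and $\|g\|_2\le1$. Taking $g=k_J(x,\cdot)$ shows that $\E v^t(x)^2\le C(\Delta^2+H\sigma^2)$. Moreover $v^t-\E v^t=\sum_{s\le t}E^{t-s}\eta^s$, where the sampling errors $\eta^s$ are martingale differences. The variance formula for Poisson sums gives
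\[
\sigma^2\le C\Big(\frac1{n'}+\frac{\Delta^2+H\sigma^2}{N'}\Big).
\]
For small $c_*$ this implies $\sigma^2\le C/n'$, and the other two bounds follow.
\end{proof}

\begin{proof}[Proof of Proposition \ref{core}]
Call a level \emph{coarse} if $H\le c_*N'$ and \emph{fine} otherwise. For coarse $J$ let $\rho^J=\E\hat\rho^J$. For fine $J$ let $\rho^J$ be the projection of $\rho$ onto $V_J$. Put $\rho_J=\rho^J-\rho^{J/2}$ and, for coarse $J$, $\hat\rho_J=\hat\rho^J-\hat\rho^{J/2}$. At the lowest level the subtracted terms are omitted. Then $\rho_J\in V_J$ and
\[
\|\rho_J\|_2\le CJ^{-\alpha},\qquad \Big\|\rho-\sum_J\rho_J\Big\|_2\le C\eps .
\]
Lemma \ref{subspace} therefore gives
\begin{equation}\label{approx}
\E\Big\|Q\rho-\sum_JP_JQ\rho_J\Big\|_2^2\lesssim\eps^2 .
\end{equation}
We use the same two batches for all $U_J$, the same $T$ further batches for all $\hat\rho^J$, and one last batch below. Let $k_U$ denote the reproducing kernel of a finite-dimensional space $U\subset L_2[0,1]$, so that $\int k_U(z,z)\,dz=\dim U$.

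For a coarse level define
\[
\hat b_J=\frac1{N'}\sum_i\zeta(x_i')\,\hat\rho_J(x_i')\,k_{U_J}(x'_{i,1},\cdot).
\]
Its conditional mean is $P_JQ\hat\rho_J$. Since $U_J$ and $\hat\rho_J$ are independent, Lemmas \ref{subspace} and \ref{coarse} give
\[
\E\|\hat b_J-P_JQ\hat\rho_J\|_2^2\le\frac{C\dim U_J}{N'}\Big(\Delta^2+\frac H{n'}\Big)\lesssim\frac{(m+\mu)\Delta^2}{N}+\frac{\kappa H}{nN}\le3\eps^2 .
\]
In the last step we used $\mu\le(\Delta/\eps)^{1/\beta}$, (\ref{E1}) and $\kappa=mN/H$. By Lemma \ref{coarse} and the third bound in (\ref{HS}), also $\E\|Q(\hat\rho_J-\rho_J)\|_2^2\le CJ/n'\lesssim\eps^2$.

Let $U_*$ be the sum of the spaces $U_J$ over the fine levels, with projection $P_*$. At these levels $\kappa\lesssim m$, so $\dim U_*\lesssim m$. The estimator
\[
\hat b_*=\frac1{n'}\sum_i\zeta(x_i)\,Z(x_i,y_i)\,k_{U_*}(x_{i,1},\cdot)
\]
has conditional mean $P_*Q\rho$, and $\E\|\hat b_*-P_*Q\rho\|_2^2\lesssim m/n=\eps^2$. Finally, set $\hat b=\hat b_*+(I-P_*)\sum_{J\text{ coarse}}\hat b_J$. As $(I-P_*)P_J=0$ for fine $J$,
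\[
\hat b-Q\rho=(\hat b_*-P_*Q\rho)+(I-P_*)\Big\{\sum_{J\text{ coarse}}(\hat b_J-P_JQ\rho_J)+\sum_JP_JQ\rho_J-Q\rho\Big\}.
\]
The assertion follows from (\ref{approx}), the bounds above and Minkowski's inequality.
\end{proof}

\subsection{Least favourable distributions}\label{LF}

In this subsection $L$ is the pinball loss. Fix a $C^\infty$ distribution function $\Phi$ with bounded derivatives, a positive density and exponential tails, such that $\Phi(y)=\tau+p_0y$ on $[-3,3]$. Fix a smooth function $\vartheta$ with values in $[0,1]$, supported in $[-2,2]$, equal to $1$ on $[-1,1]$, and with $|\vartheta'|\le2$. Given a small function $u$, we use the conditional distribution function
\begin{equation}\label{cdf}
F(y|x)=\Phi(y)-p_0\vartheta(y)u(x).
\end{equation}
Its density with respect to $\Phi$ is $1-\vartheta'(y)u(x)$, and $G(x,t)=p_0(t-u(x))$ for $|t|\le1$.

Let $\phi\in C^\infty(\R)$ be supported in $[0,1]$ and nonzero almost everywhere there, with $|\phi|\le1$ and $\int\phi=0$. Let $J\ge1$ be an integer, $R$ an odd integer, $M=JR$ and $H=J^d$. To each of the $H$ cubes $\Box$ of side $1/J$ attach the rescaled tensor product $\varphi_\Box$ of $d$ copies of $\phi$. For $0\le i<M$, the $i$-th \emph{row} is the set $\{i/M\le x_1<(i+1)/M\}$, and $\chi_i(x_1)=\phi(Mx_1-i)$. Each cube meets $R$ rows, and we write $i\sim\Box$ for these. Given signs $r_i$ and $s_{i\Box}$, put
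\begin{equation}\label{prior}
q=1+\lambda\sum_\Box\sum_{i\sim\Box}r_is_{i\Box}\,\chi_i\varphi_\Box,\qquad u=h\sum_\Box s_\Box\varphi_\Box,\qquad s_\Box=\mathrm{sign}\sum_{i\sim\Box}s_{i\Box}.
\end{equation}
Every cube has probability $1/H$ under $q$. If $c_0$ is a small constant, $\lambda=c_0M^{-\beta}$ and $h\le c_0\min\{J^{-\alpha},\Delta\}$, then all these distributions belong to $\cP(\Delta)$. We assume this in the next two lemmas.

The signs $r_i$ are independent and uniform. The signs $s_{i\Box}$ are uniform, independent of $r$, and independent between cubes. Within a cube they are either all equal (the \emph{aligned} prior) or independent (the \emph{free} prior). Let $\varrho=\E s_{i\Box}s_\Box$. For the aligned prior $\varrho=1$. For the free prior $\varrho$ is the probability that $R-1$ random signs sum to zero, so $\varrho\asymp R^{-1/2}$.

Let $\mathbb P_r$ be the law of the data given $r$, averaged over $s$. Let $\mathsf d$ be the largest total variation distance between $\mathbb P_r$ and $\mathbb P_{r'}$ when $r$ and $r'$ differ in one coordinate. The first lemma is a version of Assouad's argument \cite[Ch.~2]{Tsy}.

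\begin{lemma}\label{assouad}
We have $\cM_{n,N}(\Delta)\ge c\,(\lambda h\varrho)^2(1-\mathsf d-\pi)$, where $\pi=0$ for the aligned prior and $\pi=CM/H$ for the free prior.
\end{lemma}

\begin{proof}
Theorem \ref{T1}, with $h$ in place of $\Delta$, gives $\|f^*\|_\infty\le Ch\le1$. So (\ref{normal}) yields $(qf^*)_{[1]}=(qu)_{[1]}$. The function $q-1$ has integral zero in $x_2$ and also in $x_3$. Hence $((q-1)f)_{[1]}=0$ for all $f\in\cF$. Since $u_{[1]}=0$, we obtain
\begin{equation}\label{target}
f^*_{[1]}=(qu)_{[1]}=\lambda h\sum_ir_i\bar s_i\,e_i,\qquad \bar s_i=J^{1-d}\sum_{\Box:\,i\sim\Box}s_{i\Box}s_\Box ,
\end{equation}
where $e_i(x_1)=\|\phi\|_2^{2(d-1)}\chi_i(x_1)\,\phi(\{Jx_1\})^2$ and $\{\cdot\}$ is the fractional part. The $e_i$ are orthogonal. The sum $\sum_i\|e_i\|_2^2$ is a fixed multiple of $\int_0^1\phi(\{Rz\})^2\phi(z)^4dz$. This integral is positive for each $R$ and has a positive limit as $R\to\infty$. So $\sum_i\|e_i\|_2^2\ge c$.

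Given $\hat f$, let $\hat r_i\in\{\pm1\}$ be the sign of $\langle[\hat f]_{[1]},e_i\rangle$. By (\ref{calib}) and Bessel's inequality,
\[
\cE_P(\hat f)\ge c\,(\lambda h\varrho)^2\sum_i\|e_i\|_2^2\ \mathbf 1\{\hat r_i\ne r_i,\ \bar s_i\ge\varrho/2\}.
\]
The event $\hat r_i\ne r_i$ has probability at least $(1-\mathsf d)/2$. For the aligned prior $\bar s_i=1$. For the free prior, Chebyshev's inequality bounds the probability of $\bar s_i<\varrho/2$ by $4J^{1-d}\varrho^{-2}\le CM/H$.
\end{proof}

\begin{lemma}\label{hellinger}
Let $H\ge N$. Then
\[
\mathsf d\le C\Big(\frac{n(\lambda h\varrho)^2}{M}+\frac{N^2\lambda^4}{HM}\Big)^{1/2}+\frac Cn ,
\]
and for the free prior the second term in the bracket can be omitted.
\end{lemma}

\begin{proof}
Replace the data by independent labelled and unlabelled Poisson samples with mean sizes $2n$ and $2N$. The original data can be extracted from them except with probability $C/n$. Given $r$, the observations in different cubes are now independent, also after averaging over $s$. Let $r,r'$ differ in coordinate $i$. Only the $H/J$ cubes with $i\sim\Box$ are affected. Fix one of them.

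The numbers of labelled and unlabelled points in $\Box$ are Poisson with means $2n/H$ and $2N/H\le2$, whatever the signs are. Condition on there being $k$ points, of which $k_0$ are labelled. With respect to uniform inputs on $\Box$ and outputs from $\Phi$, their joint density is
\[
p_r=\E_s[A_rA'],\qquad A_r=\prod_{l\le k}q(x_l),\qquad A'=\prod_{l\le k_0}\big(1-\vartheta'(y_l)\,h\,s_\Box\varphi_\Box(x_l)\big).
\]
All factors lie in $[\frac12,2]$, so $p_r\ge4^{-k}$. We have $|A_r-A_{r'}|\le C^k\lambda$ and $|A'-1|\le C^kh\,\mathbf 1\{k_0\ge1\}$. Moreover $A_r=A_{r'}$ unless some point lies in row $i$, and this event has reference probability at most $k/R$.

For the aligned prior, $\E_sA_r$ contains only even powers of $\lambda$. Hence
\[
|p_r-p_{r'}|\le C^k\big(\lambda h\,\mathbf 1\{k_0\ge1\}+\lambda^2\,\mathbf 1\{k\ge2\}\big).
\]
For the free prior, $A_r-A_{r'}$ is odd in $s_{i\Box}$. The factor $A'$ does not depend on $s_{i\Box}$ unless the other $R-1$ signs sum to zero, which has probability $\varrho$. Hence
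\[
|p_r-p_{r'}|\le C^k\lambda h\varrho\,\mathbf 1\{k_0\ge1\}.
\]
Now $\E[C^k\mathbf 1\{k_0\ge1\}]\le C'n/H$ and $\E[C^k\mathbf 1\{k\ge2\}]\le C'N^2/H^2$. The squared Hellinger distance for the cube is therefore at most
\[
\frac CR\Big(\frac{n(\lambda h\varrho)^2}{H}+\frac{N^2\lambda^4}{H^2}\Big),
\]
without the second term for the free prior. Squared Hellinger distances are subadditive over independent cubes, and the Hellinger distance bounds the total variation distance.
\end{proof}

\subsection{Proofs of the main results in Section \ref{main}}

\begin{proof}[Proof of Theorem \ref{T4}]
Take $f_0$ from Lemma \ref{pilot} and put $\Delta'=C(\Delta+\eps\ell^3)$. By (\ref{normal}), the constant can be chosen so that $\|f_0-u\|_\infty\le\Delta'$ and $\|f_0-f^*\|_\infty\le\Delta'$ with probability at least $1-1/n$. The estimator will lie in the closed convex set
\[
\mathcal C=\{f\in\cF:\|f-f_0\|_\infty\le\Delta'\},
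\]
whose elements are bounded by a constant. So the exceptional event costs $C/n$, and we condition on an $f_0$ for which both bounds hold.

We first estimate the gradient $\nabla(f)=\Pi(qG(\cdot,f))$ for a given $f\in\mathcal C$. With $\vartheta$ as in Section \ref{LF}, define for $k\in\mathbb Z$
\[
Z_k(x,y)=\frac1{2\pi}\int_{-\pi}^{\pi}\vartheta(t)\,L'(x,y,f_0(x)+\Delta't)\,e^{-\mathrm ikt}\,dt,\qquad \rho_k(x)=\E[Z_k\mid X=x].
\]
The $\rho_k(x)$ are the Fourier coefficients of $t\mapsto\vartheta(t)G(x,f_0(x)+\Delta't)$. By Assumption \ref{A2}, this function and its $t$-derivative are bounded by $C\Delta'$, and their $C^\alpha$-norms in $x$ are bounded by $C$. Also, $L'$ is monotone in $t$ and bounded. Integration by parts gives
\[
\|Z_k\|_\infty+\|\rho_k\|_{C^\alpha}+\|\rho_k\|_\infty/\Delta'\le C/(1+|k|).
\]
Parseval's identity and the Cauchy--Schwarz inequality give $\sum_{|k|>n}|\rho_k(x)|\le Cn^{-1/2}$. The function $v=(f-f_0)/\Delta'$ is additive and $|v|\le1$. Therefore, uniformly in $x_j$,
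\[
\big(qG(\cdot,f)\big)_{[j]}=\sum_{|k|\le n}e^{\mathrm ikv_{[j]}}\Big(q\,e^{\mathrm ik(v-v_{[j]})}\rho_k\Big)_{[j]}+O(n^{-1/2}).
\]
The weight $e^{\mathrm ik(v-v_{[j]})}$ is known and does not depend on $x_j$. We apply Proposition \ref{core}, with $x_j$ in the role of $x_1$, to the real and imaginary parts of this weight and of $(1+|k|)Z_k/(C\ell^3)$. It estimates the $k$-th summand with root mean squared $L_2$-error $\lesssim\eps/(1+|k|)$. By Minkowski's inequality the same $T+3$ batches may be used for all $j$ and $k$. Taking real parts and combining the marginals as in the definition of $\Pi$, we obtain an additive function $\hat\nabla(f)$ with $\E\|\hat\nabla(f)-\nabla(f)\|_2^2\lesssim\eps^2$.

Now let $f^0=f_0$, and let $f^t$ be the $L_2$-projection of $f^{t-1}-\Lambda^{-2}\hat\nabla(f^{t-1})$ onto $\mathcal C$, with new batches in each step. For $f\in\mathcal C$ we have $\nabla(f)=\Pi(a(f-f^*))$ with $c\le a\le\Lambda^2$, by (\ref{normal}). Hence $\|f-\Lambda^{-2}\nabla(f)-f^*\|_2\le\gamma\|f-f^*\|_2$ with a constant $\gamma<1$. The projection is nonexpansive and $f^*\in\mathcal C$. Thus
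\[
\big(\E\|f^t-f^*\|_2^2\big)^{1/2}\le\gamma\big(\E\|f^{t-1}-f^*\|_2^2\big)^{1/2}+C\ell^C\eps .
\]
The estimator $\hat f=f^T$ uses $O(\ell^4)$ batches and satisfies $\E\|\hat f-f^*\|_2^2\lesssim\eps^2$. Now apply (\ref{calib}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
The upper bound is Theorem \ref{T4}. For the lower bound we distinguish which term equals $\eps^2=\Psi$. In each case $c_0$ is a sufficiently small constant.

\emph{Case $\Psi_0$.} Use (\ref{cdf}) with $q\equiv1$, $u=c_0M^{-\alpha}\sum_ir_i\chi_i$ and $M=\lceil n^{1/(2\alpha+1)}\rceil$. Then $f^*=u$, and the unlabelled inputs carry no information. Neighbouring sign vectors have squared Hellinger distance at most $Cc_0^2nM^{-2\alpha-1}$. Assouad's lemma and (\ref{calib}) give the lower bound $cM^{-2\alpha}$.

\emph{Case $\Psi_1$.} Use the aligned prior with $J=1$, $h=c_0\Delta$, and $M=R$ the least odd integer with $M\ge N^{1/(2\beta+1)}$. Even if $s$ is revealed, $\mathsf d^2\le CN\lambda^2/M\le Cc_0^2$. Lemma \ref{assouad} gives the lower bound $c\Delta^2M^{-2\beta}$.

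In the remaining cases we shall choose $J$ with $\delta^{-1/\alpha}\le J\le2m$. We then take $h=c_0J^{-\alpha}$ and let $R$ be the least odd integer with $R\ge m/J$. It follows that $H\ge N$, $h\le c_0\Delta$, $m\le M\le5m$, and $M/H\le5\eps^2\to0$.

\emph{Case $\Psi_2$.} The reversed forms of (\ref{E2}) and (\ref{E2b}) give $\eps m^\beta\le\delta$ and $N^2\le H_1m^{4\beta+1}$. Take $J=\lceil(\eps m^\beta)^{-1/\alpha}\rceil$, which lies in the required range by (\ref{E0}), and use the aligned prior. Then $H\ge H_1$ and $\lambda h\asymp c_0^2\eps$. Both terms in the bracket in Lemma \ref{hellinger} are at most $Cc_0^4$, and Lemma \ref{assouad} gives the lower bound $c\eps^2$.

\emph{Case $\Psi_3$.} Equality holds in (\ref{E3}). With (\ref{E0}) this gives
\[
(\delta^{-1/\alpha})^{2\alpha-1}=\eps^{-2}m^{-2\beta-1}\le m^{2\alpha-1}.
\]
So $J=\lceil\delta^{-1/\alpha}\rceil$ lies in the required range. For the free prior,
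\[
(\lambda h\varrho)^2\asymp c_0^4\,m^{-2\beta-1}J^{1-2\alpha}\asymp c_0^4\eps^2 .
\]
Lemmas \ref{assouad} and \ref{hellinger} again give the lower bound $c\eps^2$.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{C1} and \ref{C2}]
Let $N=n$, $d\ge d_*$ and $a=\alpha/d$. Then $\Psi_2'\le\Psi_2''$, because
\[
\frac{2a+2\beta}{2\beta+1}-\frac{4a+w}{w+1}=\frac{2aw}{(2\beta+1)(w+1)}>0 .
\]
For $\alpha>\frac12$ the right-hand sides of (\ref{E0}) and (\ref{E2}) together imply that of (\ref{E3}), so $\Psi_3\le\max\{\Psi_0,\Psi_2'\}$. This gives the rate in Corollary \ref{C1}. The thresholds in both corollaries follow by inserting $m=n^{1/(2\alpha+1)}$ and $\eps=m^{-\alpha}$ into (\ref{E1}) to (\ref{E3}), where now $H_1=m^D$. For $d<d_*$ we have $(D+4\beta+1)/2<2\alpha+\alpha/\beta$, so the middle entry in Corollary \ref{C2} is then redundant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
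Take the functions $q$ and $u$ from (\ref{prior}) under the aligned prior, with $J=\lceil n^{1/(2\alpha+d)}\rceil$, $h=c_0J^{-\alpha}$ and $\lambda=\frac1{20}$. We shall let $R\to\infty$ with $n$ and $N$ fixed. For (a), use the input density $q$ and (\ref{cdf}). For (b), use uniform inputs and let $q$ enter the conditional distribution instead:
\[
F(y|x)=\Phi(y)+p_0\vartheta(y)\big\{(q(x)-1)y-q(x)u(x)\big\}.
\]
This equals $\tau+p_0q(x)(y-u(x))$ for $|y|\le1$. For small $c_0$ both families lie in the stated classes. In both, clipping to $[-1,1]$ does not increase the risk, and
\[
\cR_P(f)=\frac{p_0}{2}\int q\,(f^2-2fu)\qquad\text{for }|f|\le1 .
\]
Since $q_{[1]}=1$, the expression for $(qu)_{[1]}$ in (\ref{target}) shows that the additive function $(qu)_{[1]}$ has risk $-\frac{p_0}2\|(qu)_{[1]}\|_2^2\le-c_1h^2$, where $c_1$ does not depend on $c_0$ or $R$. On the other hand, $q\ge\frac12$ and completion of the square give, for every estimator,
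\begin{equation}\label{bayes}
\E\,\cR_P(\hat f)\ge-p_0\,\E\big\|\E[qu\mid\text{data}]\big\|_2^2 ,
\end{equation}
where the expectation includes the prior.

Now $qu=h\sum_\Box s_\Box\varphi_\Box+\lambda h\sum_\Box\sum_{i\sim\Box}r_i\chi_i\varphi_\Box^2$. The posterior mean of $r_i$ is zero unless row $i$ contains an input. So the second sum has a posterior mean of squared norm at most $h^2N/M\to0$. With probability tending to one, all inputs lie in different rows. On that event the likelihood is affine in each $r_i$, and averaging over $r$ replaces $q$ by $1$. Hence the joint law of $(s_\Box)$ and the data converges in total variation to the law obtained from (\ref{cdf}) with uniform inputs. Under that law, $\E|\E[s_\Box\mid\text{data}]|$ is the total variation distance between the laws of the data given $s_\Box=1$ and $s_\Box=-1$. It is at most $C(nh^2/H)^{1/2}\le Cc_0$.

For large $R$, the right-hand side of (\ref{bayes}) is therefore at least $-Cc_0h^2$. For small $c_0$ we conclude that $\E\,\cE_P(\hat f)\ge c_1h^2/2$, which proves the theorem.
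\end{proof}

\end{document}
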